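\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\heading}[1]{\section*{\centering\normalfont\normalsize\scshape #1}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cF{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An optimal time-uniform concentration inequality for matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the product
\begin{equation}\label{eq:Zn}
Z_n=(I_d-\alpha X_n)(I_d-\alpha X_{n-1})\cdots(I_d-\alpha X_1),
\end{equation}
in which the $X_k$ are independent positive semidefinite matrices of norm at most $r$ that share a mean $\Sigma$. For every step size $0<\alpha\le 1/r$ we prove that
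\begin{equation}\label{eq:main}
\bP\Big(\sup_{n\ge1}\|Z_n-\bE[Z_n]\|\ge t\Big)\le ed\cdot\exp\Big(\frac{-t^2}{33\,\alpha r}\Big)\quad\text{for all }t\ge0.
\end{equation}
The exponent involves neither the dimension, nor the number of factors, nor the spectrum of $\Sigma$. We also prove a variance-sensitive version whose exponent is optimal up to a universal factor, and we determine the best constant in its Gaussian confidence term. The method extends to varying step sizes and to dependent factors.
\end{abstract}

\heading{1. Motivation}

On a consistent least squares problem, $Z_n$ maps the initial error of stochastic gradient descent to its error after $n$ steps, and $\bE[Z_n]=(I-\alpha\Sigma)^n$ does the same for gradient descent. The randomized Kaczmarz method \cite{SV} is a special case. A bound on $\sup_n\|Z_n-\bE[Z_n]\|$ therefore says that a single stream of samples keeps the two algorithms together forever, from all starting points at once. We ask how small the step size must be for this to happen. The answers given by existing product inequalities, \textit{e.g.} \cite{Baghal,HNTW,Durmus}, deteriorate polynomially with the dimension or with the conditioning of $\Sigma$.

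\heading{2. Contribution}

By \eqref{eq:main}, it is enough that $\alpha r\log(ed)$ be small, whatever $\Sigma$ is. Theorem~\ref{thm:main} contains \eqref{eq:main}, together with a Bennett-type bound in terms of a variance parameter $v\le r$. On a finite horizon it also replaces $d$ by an effective dimension. Theorem~\ref{thm:sharp} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\sup_{n\ge1}\|Z_n-\bE[Z_n]\|\le\sqrt{\frac{\alpha v}{e}\log\frac1\delta}+C\sqrt{\alpha v\log(ed)}+C\alpha r\log\frac{ed}{\delta}.
\end{equation}
Theorem~\ref{thm:lower} gives matching lower bounds, valid already at a single time $n$. The prefactor $d$ is necessary, the Bennett exponent has the right order for $\alpha r\le t\le1/2$, and the constant $1/e$ in \eqref{eq:sharp} cannot be lowered. We do not claim that the other numerical constants are best possible.

\heading{3. Related Work}

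Our starting point is the theorem of Baghal \cite{Baghal}. Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and suppose that $\|(X_k-\Sigma)u_i\|\le c_i\lambda_i$ almost surely. For $\alpha<1/(2r)$ and each fixed $n$, that theorem states that
\begin{equation}\label{eq:old}
\bP(\|Z_n-\bE[Z_n]\|\ge t)\le2d^2\exp\Big(\frac{-t^2}{\alpha\sigma^2}\Big),\qquad\sigma^2=\frac{4d}{3}\sum_{i=1}^dc_i^2\lambda_i.
\end{equation}
The right-hand side does not depend on $n$, but $\sigma^2$ cannot be bounded in terms of $r$.

The inequalities of \cite{HW,KMS} concern the scaling $\alpha=1/n$. Huang, Niles-Weed, Tropp and Ward \cite{HNTW} treat much more general products, including products of contractions, and Durmus \textit{et al.} \cite{Durmus} develop their method for linear stochastic approximation. In these works the variance is accumulated as a sum of scalars, of order $n\alpha^2r^2$ when $\|X_k-\Sigma\|$ is of order $r$, and it is offset only by the slowest rate of decay $\alpha\lambda_d$. At times $n\approx1/(\alpha\lambda_d)$ this leaves $\alpha r^2/\lambda_d$ where \eqref{eq:main} has $\alpha r$. The time-uniform inequality of Pham and Rinaldo \cite{PR} uses the same accumulated variance. Concentration of the error of randomized iterative methods is studied in \cite{ACHLR}.

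To compare the bounds, let $X_k=re_ie_i^T$ with $i$ uniform in $\{1,\dots,d\}$. Then $\sigma^2=\frac43d(d-1)^2r$ and $r/\lambda_d=d$. A small fixed error at an arbitrary time is guaranteed by \eqref{eq:old} when $\alpha r\lesssim1/(d^3\log d)$. The bounds based on accumulated variance need at least $\alpha r\lesssim1/d$. Inequality \eqref{eq:main} needs only $\alpha r\lesssim1/\log d$, and it covers all times simultaneously.

Several of our tools are borrowed. Bounding $\bE[X_k^2]$ by a multiple of $\Sigma$ is standard in the analysis of least squares \cite{BM}. Trace exponential supermartingales built on Lieb's theorem are due to Tropp \cite{TroppF,TroppU}, and the way we remove the ambient dimension is in the spirit of Minsker \cite{Minsker}. The matrix use of Delyon's inequality \cite{Delyon} follows Howard \textit{et al.} \cite{Howard}. Maximal inequalities with predictable contractions, under scalar variance bounds, appear in \cite{NV}. The splitting into a linear term and a remainder in Section~5 comes from \cite{AMP,Durmus}. What we add is the matrix potential \eqref{eq:potential}, in which the decay of the mean offsets the noise separately in each direction.

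\heading{4. Concentration bound}

This section proves \eqref{eq:main}. We add a multiple of the squared mean to the squared deviation, and show that the trace exponential of the sum is a supermartingale until the deviation reaches $t$.

All matrices are real, $\|\cdot\|$ is the operator norm, and $\preceq$ is the semidefinite order. Throughout, the $X_k$ are independent and symmetric, with $0\preceq X_k\preceq rI$ almost surely and $\bE[X_k]=\Sigma$. Let $v\in(0,r]$ and $\rho>0$ be numbers such that, for all $k$,
\begin{equation}\label{eq:params}
\bE\big[(X_k-\Sigma)^2\big]\preceq v\Sigma,\qquad(X_k-\Sigma)^2\preceq\rho\Sigma\quad\text{almost surely}.
\end{equation}
These are not additional assumptions. The choice $v=r$ is admissible because $X_k^2\preceq rX_k$. Any positive $\rho\ge3\sigma^2/(4d)$ is admissible because, for $x=\sum_ix_iu_i$,
\[
\|(X_k-\Sigma)x\|^2\le\Big(\sum_i|x_i|c_i\lambda_i\Big)^2\le\Big(\sum_ic_i^2\lambda_i\Big)x^T\Sigma x.
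\]
Define the effective dimension at horizon $N$ by
\[
d_N:=\max\Big\{1,\ \sum_{i=1}^d\big(1-(1-\alpha\lambda_i)^{2N}\big)\Big\},\qquad d_\infty:=d.
\]
For $\alpha\le1/r$ we have $d_N\le d$ and $d_N\le\max\{1,2\alpha N\tr\Sigma\}$.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1/r$, $t>0$ and $N\in\mathbb N\cup\{\infty\}$. Then
\begin{align}
\bP\Big(\sup_{n\le N}\|Z_n-\bE[Z_n]\|\ge t\Big)&\le e\,d_N\exp\Big(\frac{-t^2}{\alpha\min\{33r,\,20\rho\}}\Big),\label{eq:hoeff}\\
\bP\Big(\sup_{n\le N}\|Z_n-\bE[Z_n]\|\ge t\Big)&\le e\,d_N\exp\Big(\frac{-t}{25\,\alpha r}\log\Big(1+\frac{rt}{v}\Big)\Big).\label{eq:bennett}
\end{align}
\end{theorem}

We deduce the theorem from a statement that requires neither independence, nor symmetry, nor contractive factors. Section~5 will use the last two freedoms.

Let $(\cF_k)_{k\ge0}$ be a filtration and write $\bE_k=\bE[\,\cdot\mid\cF_k]$. Let $Y_1,Y_2,\dots$ be adapted, integrable square matrices of a common size, and put $Q_k=\bE_{k-1}[Y_k]$ and $\xi_k=Y_k-Q_k$. For a deterministic, possibly rectangular, matrix $B$ with $\|B\|\le1$, set $U_0=W_0=B$ and
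\[
U_n=Y_n\cdots Y_1B,\qquad W_n=Q_n\cdots Q_1B,\qquad D_n=U_n-W_n.
\]
Fix a deterministic $\Gamma\succeq0$ such that $W_n^TW_n\succeq\Gamma$ almost surely for all $n\ge0$. The choice $\Gamma=0$ is always possible. Let $m=\max\{1,\tr(B^TB-\Gamma)\}$.

\begin{proposition}\label{prop:general}
Let $t,\nu,L>0$. Take $z=1+t$; if $\|Y_k\|\le1$ almost surely for all $k$, one may take $z=1$ instead. Put $\kappa=z^2+t^2$.
\begin{enumerate}
\item[(i)] Suppose that, almost surely for all $k$, we have $\|\xi_k\|\le L$ and
\begin{equation}\label{eq:FD}
\bE_{k-1}[\xi_k^T\xi_k]\preceq\nu(I-Q_k^TQ_k),\qquad\bE_{k-1}[\xi_k\xi_k^T]\preceq\nu(I-Q_kQ_k^T).
\end{equation}
Then $\bP(\sup_n\|D_n\|\ge t)\le em\cdot e^{-\Psi}$, where
\begin{equation}\label{eq:Psi}
\Psi:=\frac{t}{20Lz}\log\Big(1+\frac{4Lzt}{\nu\kappa}\Big)\ \ge\ \frac{t^2}{5\nu\kappa+10Lzt}.
\end{equation}
\item[(ii)] Suppose that \eqref{eq:FD} holds almost surely with the conditional expectations removed. Then $\bP(\sup_n\|D_n\|\ge t)\le em\cdot\exp\big(-t^2/(4\nu\kappa)\big)$.
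\end{enumerate}
\end{proposition}

\begin{proof}
The inequality in \eqref{eq:Psi} follows from $\log(1+x)\ge2x/(2+x)$. The hypotheses force $\|Q_k\|\le1$, and hence $\|W_n\|\le1$. Let $\tau=\inf\{n:\|D_n\|\ge t\}$. Since the claimed bounds are continuous in $t$, it suffices to prove them for $\bP(\tau<\infty)$.

We may assume that $\Psi>1$ in case (i) and that $t^2/(4\nu\kappa)>1$ in case (ii), as otherwise there is nothing to prove. Because $\Psi\le t^2/(5\nu\kappa)$ and $\kappa\ge t^2$, we then have $\nu<1/4$ in both cases.

We use two standard facts. The map $H\mapsto\tr e^H$ is monotone for $\preceq$. By Lieb's theorem \cite[Corollary 3.3]{TroppU}, a fixed symmetric $H$ and a bounded random symmetric $F$ satisfy $\bE\tr e^{H+F}\le\tr\exp(H+\log\bE e^F)$. Since $\log A\preceq A-I$ for $A\succ0$, it follows that
\begin{equation}\label{eq:lieb}
\bE\tr e^{H+F}\le\tr\exp\big(H+\bE e^F-I\big).
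\end{equation}

\medskip\noindent\textit{Step 1: one factor.}
Fix $k\ge1$ and work on the event $\{\tau\ge k\}\in\cF_{k-1}$. Write $D,U,W$ for $D_{k-1},U_{k-1},W_{k-1}$, write $Q,\xi$ for $Q_k,\xi_k$, and let $P=I-Q^TQ\succeq0$. On this event $\|D\|\le t$ and $\|U\|\le z$. From $D_k=QD+\xi U$ we get
\begin{equation}\label{eq:increments}
D_k^TD_k=D^TD-D^TPD+G,\qquad W_k^TW_k=W^TW-W^TPW,
\end{equation}
where
\[
G=K+K^T+U^T\xi^T\xi U,\qquad K=D^TQ^T\xi U.
\]
We record that
\begin{equation}\label{eq:KK}
KK^T\preceq z^2D^TQ^T\xi\xi^TQD,\qquad Q^T(I-QQ^T)Q=P-P^2\preceq P.
\end{equation}
Let $\theta>0$. In case (i) put $b=2Lzt+L^2z^2$ and $g=(e^{\theta b}-1)/b$. In case (ii) put $b=0$ and $g=\theta$. In both cases put $s=t^2+b+1/g$. We claim that every $\cF_{k-1}$-measurable symmetric $H$ satisfies
\begin{equation}\label{eq:onestep}
\bE_{k-1}\tr e^{H+\theta G}\le\tr\exp\Big(H+\theta g\nu\big(z^2D^TPD+s\,U^TPU\big)\Big).
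\end{equation}

In case (i) we have $\|G\|\le b$ and $\|D_k\|^2\le(t+Lz)^2=t^2+b$. Since $G=K+U^T\xi^TD_k$,
\[
G^2=GG^T\preceq2KK^T+2(t^2+b)U^T\xi^T\xi U.
\]
Therefore \eqref{eq:FD}, \eqref{eq:KK} and $\bE_{k-1}[K]=0$ give
\begin{equation}\label{eq:moments}
\bE_{k-1}[G]\preceq\nu U^TPU,\qquad\bE_{k-1}[G^2]\preceq2\nu\big(z^2D^TPD+(t^2+b)U^TPU\big).
\end{equation}
A comparison of power series shows that $e^{\theta x}\le1+\theta x+\frac12\theta gx^2$ for $|x|\le b$. Apply this to the eigenvalues of $G$, and use \eqref{eq:moments} and the conditional form of \eqref{eq:lieb}. The result is \eqref{eq:onestep}.

In case (ii) the matrix $F=\theta(K+K^T)$ is conditionally centered, and
\[
F^2\preceq2\theta^2(KK^T+K^TK)\preceq\Lambda:=2\theta^2\nu\big(z^2D^TPD+t^2U^TPU\big).
\]
Hence $\theta G\preceq(F-F^2/6)+\Lambda/6+\theta\nu U^TPU$, where the last two terms are $\cF_{k-1}$-measurable. Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ holds for all real $x$: the function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. Thus $\bE_{k-1}e^{F-F^2/6}-I\preceq\Lambda/3$, and \eqref{eq:lieb} again yields \eqref{eq:onestep}.

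\medskip\noindent\textit{Step 2: the supermartingale.}
Choose $\theta>0$ so that
\begin{equation}\label{eq:g}
g=\frac{1-2\nu}{2\nu(\kappa+b)},\qquad\text{equivalently}\qquad g\nu=\frac1{2(z^2+s)}.
\end{equation}
Since $U=D+W$, we have $U^TPU\preceq(1+1/s)D^TPD+(1+s)W^TPW$. As $z\ge1$, it follows that
\begin{equation}\label{eq:pay}
\begin{aligned}
g\nu\big(z^2D^TPD+s\,U^TPU\big)&\preceq\frac{z^2+s+1}{2(z^2+s)}D^TPD+\frac{s(1+s)}{2(z^2+s)}W^TPW\\
&\preceq D^TPD+\frac s2W^TPW.
\end{aligned}
\end{equation}
Define
\begin{equation}\label{eq:potential}
H_n:=\theta D_n^TD_n+\frac{\theta s}{2}\big(W_n^TW_n-\Gamma\big)\succeq0.
\end{equation}
By \eqref{eq:increments}, $H_k=H+\theta G$ with $H=H_{k-1}-\theta D^TPD-\frac{\theta s}2W^TPW$. So \eqref{eq:onestep} and \eqref{eq:pay} show that $\bE_{k-1}\tr e^{H_k}\le\tr e^{H_{k-1}}$ on $\{\tau\ge k\}$. In other words,
\[
\Phi_n:=\tr\big(e^{H_{n\wedge\tau}}-I\big)
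\]
is a nonnegative supermartingale.

The eigenvalues of $B^TB-\Gamma$ lie in $[0,1]$, so convexity gives $\Phi_0\le m(e^{\theta s/2}-1)$. On $\{\tau\le n\}$ we have $\Phi_n\ge e^{\theta t^2}-1$. If $s/2\le t^2$, we conclude that
\[
\bP(\tau<\infty)\le m\,\frac{e^{\theta s/2}-1}{e^{\theta t^2}-1}\le m\,e^{-\theta(t^2-s/2)}.
\]
If $s/2>t^2$, the last expression exceeds $1$ and is still an upper bound for the probability. Using $\theta\le g$, we arrive at
\begin{equation}\label{eq:master}
\bP(\tau<\infty)\le m\exp\Big(\frac12-\frac\theta2(t^2-b)\Big).
\end{equation}

\medskip\noindent\textit{Step 3: the exponent.}
In case (ii), \eqref{eq:g} gives $\theta t^2/2=(1-2\nu)t^2/(4\nu\kappa)\ge t^2/(4\nu\kappa)-1/2$, and the claim follows from \eqref{eq:master}.

In case (i), suppose first that $t\ge20Lz$. Then $b\le t^2/9\le\kappa/9$ and $b\le8Lzt$. By \eqref{eq:g} and the concavity of the logarithm,
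\[
\theta=\frac{\log(1+bg)}{b}\ge\frac{1-2\nu}{1+b/\kappa}\cdot\frac1b\log\Big(1+\frac b{2\nu\kappa}\Big).
\]
Since $x\mapsto x^{-1}\log(1+x)$ is decreasing, we obtain
\[
\frac\theta2(t^2-b)\ge(1-2\nu)\frac{2t^2}{5b}\log\Big(1+\frac b{2\nu\kappa}\Big)\ge(1-2\nu)\Psi\ge\Psi-\frac25,
\]
and \eqref{eq:master} gives the claim.

Suppose finally that $t<20Lz$. By \eqref{eq:moments}, $\bE_{k-1}[G]\preceq2\nu D^TPD+2\nu W^TPW$. Since $2\nu\le1$, \eqref{eq:increments} shows that $\tr\big(D_n^TD_n+2\nu(W_n^TW_n-\Gamma)\big)$, stopped at $\tau$, is a nonnegative supermartingale. Hence $\bP(\tau<\infty)\le2\nu m/t^2$. Let $y=t^2/(5\nu\kappa)\ge\Psi>1$. As $t/(20Lz)<1$, Bernoulli's inequality gives $e^\Psi\le1+y\le2y$. Therefore
\[
\bP(\tau<\infty)\le\frac{2m}{5\kappa y}\le\frac m{2y}\le me^{-\Psi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=I-\alpha\Sigma$. We apply Proposition~\ref{prop:general} with $B=I$, with $Y_k=I-\alpha X_k$ for $k\le N$, and with $Y_k=I$ for $k>N$. Take $\Gamma=Q^{2N}$, or $\Gamma=0$ if $N=\infty$, so that $m=d_N$.

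The factors are contractions. So we may take $z=1$ and assume $t\le2$, which gives $\kappa\le5$. Since $-rI\preceq X_k-\Sigma\preceq rI$, we may take $L=\alpha r$. Moreover,
\[
I-Q^2=\alpha\Sigma(2I-\alpha\Sigma)\succeq\alpha\Sigma.
\]
By \eqref{eq:params}, part (i) applies with $\nu=\alpha v$. This proves \eqref{eq:bennett}, because $\log(1+\frac45x)\ge\frac45\log(1+x)$. Part (ii) applies with $\nu=\alpha\rho$ and gives \eqref{eq:hoeff} with $20\rho$. Finally,
\begin{equation}\label{eq:half}
\alpha^2\bE\big[(X_k-\Sigma)^2\big]\preceq\alpha\Sigma(\alpha rI-\alpha\Sigma)\preceq\frac{\alpha r}2(I-Q^2),
\end{equation}
so part (i) also applies with $\nu=\alpha r/2$. For this choice $5\nu\kappa+10Lt\le33\alpha r$, which completes the proof of \eqref{eq:hoeff}.
\end{proof}

\begin{remark}
With the crude choice $\rho=3\sigma^2/(4d)$, the exponent in \eqref{eq:hoeff} is at least $d/15$ times the one in \eqref{eq:old}. For fixed $n$, a gain of this kind can be had more cheaply. If $\alpha r\le1/2$, the martingale differences in $Z_n-\bE[Z_n]=\alpha\sum_kQ^{n-k}(\Sigma-X_k)Z_{k-1}$ have squared Frobenius norms at most $\alpha^2\sum_ic_i^2\lambda_i^2(1-\alpha\lambda_i)^{2(n-k)}$. These bounds sum to at most $\alpha\sigma^2/(2d)$, so Pinelis's Hilbert space version of Azuma's inequality \cite{Pinelis} replaces the right-hand side of \eqref{eq:old} by $2\exp(-dt^2/(\alpha\sigma^2))$. In the example of Section~3 this exponent is still smaller than that of \eqref{eq:main} by a factor of order $d^2$. The main gain in Theorem~\ref{thm:main} is that the sum $\sum_ic_i^2\lambda_i$ disappears.
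\end{remark}

The next statement covers varying step sizes, dependent samples and noncommuting means. It is dimension-free when $B$ is a single vector. It also shows that the deviation decays when $\Sigma$ is invertible.

\begin{corollary}
\begin{enumerate}
\item[(a)] Let $A_k$ be adapted symmetric matrices with $0\preceq A_k\preceq\eta I$, where $0<\eta\le2$, and let $\bar A_k=\bE_{k-1}[A_k]$. If $B$ is deterministic with $\|B\|=1$, then for all $t>0$, with products ordered as in \eqref{eq:Zn},
\[
\bP\Big(\sup_n\Big\|\prod_{k=1}^n(I-A_k)B-\prod_{k=1}^n(I-\bar A_k)B\Big\|\ge t\Big)\le e\|B\|_F^2\exp\Big(\frac{-t^2}{33\eta}\Big).
\]
\item[(b)] In the setting of Theorem~\ref{thm:main}, for $0<t\le1$,
\[
\bP\Big(\sup_n\frac{\|Z_n-\bE[Z_n]\|}{(1-\alpha\lambda_d/2)^{n/2}}\ge t\Big)\le ed\cdot\exp\Big(\frac{-t^2}{\alpha(50v+30rt)}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we have $\bE_{k-1}[(A_k-\bar A_k)^2]\preceq\eta\bar A_k-\bar A_k^2\preceq\frac\eta2\big(I-(I-\bar A_k)^2\big)$. Use Proposition~\ref{prop:general}(i) with $\nu=\eta/2$, $L=\eta$, $z=1$, $\Gamma=0$ and $t\le2$.

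For (b), let $\beta=(1-\alpha\lambda_d/2)^{1/2}\ge1/\sqrt2$ and $Y_k=(I-\alpha X_k)/\beta$. With $Q=I-\alpha\Sigma$ we have $\beta^2I-Q^2\succeq\beta^2I-Q\succeq\alpha\Sigma/2$. So Proposition~\ref{prop:general}(i) applies with $\nu=2\alpha v$, $L=\sqrt2\,\alpha r$, $z=1+t\le2$ and $\kappa\le5$.
\end{proof}

\heading{5. Sharp constant}

We now prove \eqref{eq:sharp}. Applied to block triangular matrices, Proposition~\ref{prop:general} shows that $Z_n-\bE[Z_n]$ stays close to a sum of independent matrices at all times. We then bound the variance of the scalar projections of that sum.

We need the following inequality of Klein and Rio \cite[Theorem 1.1]{KR}. Let $X_1,\dots,X_N$ be independent, and let $S=\sup_f\sum_kf_k(X_k)$, where $f=(f_1,\dots,f_N)$ ranges over a countable family of measurable functions. Suppose that each $f$ satisfies $\bE[f_k(X_k)]=0$, $|f_k|\le\eta$ and $\sum_k\bE[f_k(X_k)^2]\le w$. Then, for $y>0$,
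\begin{equation}\label{eq:KR}
\bP(S\ge\bE[S]+y)\le\exp\Big(\frac{-y^2}{2w+4\eta\bE[S]+3\eta y}\Big).
\end{equation}

\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that, for all $0<\alpha\le1/r$ and $\delta\in(0,1)$, inequality \eqref{eq:sharp} holds with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $\eta=\alpha r$, $Q=I-\alpha\Sigma$ and $\xi_k=\alpha(\Sigma-X_k)$. The left-hand side of \eqref{eq:sharp} is at most $2$. By taking $C$ large, we may therefore assume that $55\eta\log(2ed/\delta)\le1$, and in particular that $\eta\le1/2$. Define $S_0=R_0=0$ and
\[
S_k=QS_{k-1}+\xi_kQ^{k-1},\qquad R_k=QR_{k-1}+\xi_k(R_{k-1}+S_{k-1}).
\]
By induction, $Z_n-\bE[Z_n]=S_n+R_n$ and $S_n=\sum_{k=1}^nQ^{n-k}\xi_kQ^{k-1}$. Write $S^*=\sup_n\|S_n\|$ and $R^*=\sup_n\|R_n\|$.

\medskip\noindent\textit{Step 1: two block products.}
For a fixed square matrix $J$, consider the factors $I\otimes Q+J\otimes\xi_k$. If $\bE[\xi_k^2]\preceq\nu(I-Q^2)$, they satisfy the hypotheses of Proposition~\ref{prop:general}(i) with parameters $\|J\|^2\nu$ and $\|J\|\eta$. We let $B$ be the block column whose last block is $I_d$ and whose other blocks vanish. We take $\Gamma=0$, $t=1$ and $z=2$, so that $m=d$ and $\kappa=5$. For $y>0$ set
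\[
J_1=\begin{pmatrix}0&1/y\\0&0\end{pmatrix},\qquad J_2=\begin{pmatrix}1&1/y&0\\0&0&1/y\\0&0&0\end{pmatrix}.
\]
For $J_1$, the blocks of $U_n$ are $S_n/y$ and $Q^n$, and those of $W_n$ are $0$ and $Q^n$. With $\nu=\alpha v$ we obtain
\[
\bP(S^*\ge y)\le ed\cdot\exp\Big(\frac{-y^2}{25\alpha v+20\eta y}\Big)\quad\text{for all }y>0.
\]
Integrating this tail bound gives a universal $C_1$ such that
\begin{equation}\label{eq:ES}
\bE[S^*]\le C_1\big(\sqrt{\alpha v\log(ed)}+\eta\log(ed)\big).
\end{equation}
For $J_2$, the blocks of $U_n$ are $R_n/y^2$, $S_n/y$ and $Q^n$, and those of $W_n$ are $0$, $0$ and $Q^n$. If $y\le1$, then $\|J_2\|^2=1+y^{-2}\le2y^{-2}$. With $\nu=\eta/2$, as permitted by \eqref{eq:half}, we obtain
\[
\bP(R^*\ge y^2)\le ed\cdot\exp\Big(\frac{-y^2}{25\eta+20\sqrt2\,\eta y}\Big)\le ed\cdot\exp\Big(\frac{-y^2}{55\eta}\Big).
\]
Consequently, with probability at least $1-\delta/2$,
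\begin{equation}\label{eq:R}
R^*\le55\eta\log(2ed/\delta).
\end{equation}

\medskip\noindent\textit{Step 2: variance of the linear term.}
Fix $n$ and unit vectors $u,x$. Let $a_j=\|Q^ju\|^2$ and $b_j=\|Q^jx\|^2$, and for $1\le k\le n$ define
\[
\epsilon_k=\min\Big\{1-\frac{a_{n-k+1}}{a_{n-k}},\ 1-\frac{b_k}{b_{k-1}}\Big\}.
\]
Since $(1-\eta)I\preceq Q\preceq I$, we have $(1-\eta)^2\le1-\epsilon_k\le1$. Also $\bE[\xi_k^2]\preceq\nu_0(I-Q^2)$ with $\nu_0=\alpha v/(2-\eta)$. The Cauchy--Schwarz inequality can be applied with $\xi_k$ acting on either vector, and so
\begin{align*}
\bE\big[(u^TQ^{n-k}\xi_kQ^{k-1}x)^2\big]&\le\nu_0\min\big\{(a_{n-k}-a_{n-k+1})b_{k-1},\ a_{n-k}(b_{k-1}-b_k)\big\}\\
&=\nu_0\,\epsilon_k\,a_{n-k}\,b_{k-1}.
\end{align*}
Telescoping gives $a_{n-k}\le\prod_{j>k}(1-\epsilon_j)$ and $b_{k-1}\le\prod_{j<k}(1-\epsilon_j)$. With $T=\sum_k\epsilon_k$, we conclude that
\begin{equation}\label{eq:weak}
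\operatorname{Var}(u^TS_nx)\le\nu_0\sum_{k=1}^n\epsilon_k\prod_{j\ne k}(1-\epsilon_j)\le\frac{\nu_0\,Te^{-T}}{(1-\eta)^2}\le\frac{\alpha v}{2e(1-\eta)^3}=:w.
\end{equation}

\medskip\noindent\textit{Step 3: conclusion.}
The variable $\max_{n\le N}\|S_n\|$ is the supremum of $u^TS_nx$ over $n\le N$ and over $u,x$ in a countable dense subset of the unit sphere. Each $u^TS_nx$ is a sum of centered functions of the individual $X_k$, bounded by $\eta$, so \eqref{eq:KR} applies with $w$ from \eqref{eq:weak}. Put $\ell=\log(2/\delta)$ and let $N\to\infty$. With probability at least $1-\delta/2$,
\[
S^*\le\bE[S^*]+\sqrt{(2w+4\eta\bE[S^*])\ell}+3\eta\ell\le\sqrt{2w\ell}+2\bE[S^*]+4\eta\ell.
\]
We have $(1-\eta)^{-3/2}\le1+4\eta$ and $\alpha v\ell\le\eta\ell\le1$. Hence
\[
\sqrt{2w\ell}\le\sqrt{\frac{\alpha v}e\log\frac1\delta}+\sqrt{\alpha v}+4\eta.
\]
Together with \eqref{eq:ES} and \eqref{eq:R}, this proves \eqref{eq:sharp}.
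\end{proof}

\heading{6. Lower bound}

Diagonal matrices suffice to show that the preceding results are tight. Given $d$, $0<v\le r$ and $0<\alpha\le1/r$, let $p^*(t)$ be the supremum of $\bP(\|Z_n-\bE[Z_n]\|>t)$ over all $n$ and all i.i.d.\ sequences with $0\preceq X_k\preceq rI$ and $\bE[(X_k-\Sigma)^2]\preceq v\Sigma$.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, whenever $\alpha r\le t\le1/2$,
\begin{equation}\label{eq:lower}
p^*(t)\ge c\cdot\min\Big\{1,\ d\exp\Big(\frac{-128\,t}{\alpha r}\log\Big(1+\frac{rt}v\Big)\Big)\Big\}.
\end{equation}
Moreover, if the constant $1/e$ in the first term of \eqref{eq:sharp} is replaced by a smaller one, then Theorem~\ref{thm:sharp} fails for every choice of $C$.
\end{theorem}

\begin{proof}
Let $\eta=\alpha r$ and $\omega=v/(2\alpha r^2)$. Take $p>0$ so small that $\mu:=pr(r-v)/v<r$. Let $X_k$ be diagonal with independent entries, each equal to $r$ with probability $p$ and to $\mu$ otherwise. An entry has mean $\lambda=pr+(1-p)\mu\ge p(1-p)r^2/v$ and variance at most $p(1-p)r^2\le v\lambda$. So this sequence is admissible.

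Let $n=\lfloor\omega/p\rfloor$ and $p\to0$. Then $n\alpha\lambda\to1/2$ and $n\alpha\mu\to1/2-\omega\eta$. Thus $\bE[Z_n]\to e^{-1/2}I$, while each diagonal entry of $Z_n$ converges in law to
\[
e^{-1/2+\omega\eta}(1-\eta)^{\Pi}\le e^{-1/2}e^{-\eta(\Pi-\omega)},
\]
where $\Pi$ is Poisson with mean $\omega$. For $0<t\le1/2$ let $h=-\eta^{-1}\log(1-\sqrt e\,t)$. If $\Pi>\omega+h$, the limit is smaller than $e^{-1/2}-t$. The portmanteau theorem and the independence of the entries give
\begin{equation}\label{eq:poisson}
p^*(t)\ge1-(1-q)^d\ge\tfrac12\min\{1,dq\},\qquad q:=\bP(\Pi>\omega+h).
\end{equation}

Suppose that $\eta\le t\le1/2$. Then $1\le h\le4t/\eta$. For an integer $j=\omega+y$ with $y>0$, the bound $j!\le e\sqrt j\,(j/e)^j$ gives
\[
\bP(\Pi=j)\ge\frac{e^{\,y-j\log(j/\omega)}}{e\sqrt j}\ge\frac{e^{-y\log(1+y/\omega)}}{e\sqrt j}.
\]
Let $h'=\max\{h,\sqrt\omega\}$. The interval $(\omega+h',\omega+2h']$ contains at least $h'/2$ integers, each at most $3h'^2$. Also $h'\log(1+h'/\omega)\le1+h\log(1+h/\omega)$. Summing over these integers,
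\[
q\ge\frac1{2\sqrt3\,e}\,e^{-4h'\log(1+h'/\omega)}\ge\frac1{2\sqrt3\,e^5}\,e^{-4h\log(1+h/\omega)}.
\]
Since $h/\omega\le8rt/v$ and $\log(1+8x)\le8\log(1+x)$, \eqref{eq:lower} follows from \eqref{eq:poisson}.

For the last assertion, take $d=1$, fix $r$, $v$ and $y>0$, and let $\alpha\to0$ with $t=y\sqrt{\alpha v/(2e)}$. Then $\omega\to\infty$ and $h/\sqrt\omega\to y$. By the first inequality in \eqref{eq:poisson} and the central limit theorem, $\liminf p^*(t)\ge\bP(\gamma>y)$, where $\gamma$ is standard normal. Suppose that \eqref{eq:sharp} held with $a/e$ in place of $1/e$, for some $0\le a<1$. Its last term is $o(\sqrt\alpha)$, so we would get
\[
\bP\Big(\gamma>\sqrt{2a\log(1/\delta)}+C\sqrt{2e}+1\Big)\le\delta\quad\text{for all }\delta\in(0,1).
\]
The left-hand side equals $\delta^{a+o(1)}$ as $\delta\to0$, which is a contradiction.
\end{proof}

\end{document}
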